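\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\rmd}{{\rm d}}

\title{Generalized Meixner-type free gamma distributions:\\
an elementary proof of the potential correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakuma and Ueda proved that, for $t,\theta>0$ and $1\le\lambda<1+t/\theta$, the generalized Meixner-type free gamma distribution $\mu_{t,\theta,\lambda}$ is the unique maximizer of the free entropy with an explicit potential $V_{t,\theta,\lambda}$. We give a short proof which treats $\lambda=1$ and $\lambda>1$ together and uses no result from logarithmic potential theory. Apart from a quadratic equation for the Cauchy transform, it consists of two convexity inequalities, integrated along a monotone transport map. We also show that the theorem remains true at $\lambda=1+t/\theta$, and that the free entropy is unbounded above for $\lambda>1+t/\theta$.
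\end{abstract}

\section{Introduction}

A potential $V$ gives rise to two variational problems. The classical one, for the Shannon entropy, is solved by the Gibbs measure proportional to $e^{-V(x)}\rmd x$. The free one is to maximize
\begin{equation}\label{eq:Sigma}
\Sigma_V(\nu)=\iint\log|x-y|\,\nu(\rmd x)\nu(\rmd y)-\int V(x)\,\nu(\rmd x).
\end{equation}
Hasebe and Szpojankowski \cite{HS19} proposed pairing the two solutions. Sakuma and Ueda \cite{SU25} named this pairing the {\it potential correspondence} and determined it for a three-parameter family of inverse gamma and scaled beta prime distributions. The purpose of this paper is to give a simpler proof of their theorem.

We write $\R_{>0}=(0,\infty)$, and $\C^\pm$ for the open upper and lower half-planes. The set $\calP(\R_{>0})$ consists of all Borel probability measures giving full mass to $\R_{>0}$. No condition on moments or supports is imposed.

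Let $t,\theta>0$ and $\lambda\ge1$. The Marchenko-Pastur distribution $\pi_{\theta,\lambda}$ has the density
\[
k_{\theta,\lambda}(x)=\frac{\sqrt{(a^+-x)(x-a^-)}}{2\pi\theta x}\mathbf 1_{(a^-,a^+)}(x),\qquad a^\pm=\theta(\sqrt\lambda\pm1)^2.
\]
The {\it generalized Meixner-type free gamma distribution} $\mu_{t,\theta,\lambda}$ of \cite{SU25} is determined by
\begin{equation}\label{eq:def}
R_{\mu_{t,\theta,\lambda}}(w)=\int\left(\frac1{1-wx}-1\right)\frac{t\,k_{\theta,\lambda}(x)}{x}\,\rmd x,\qquad w\in\C^-,
\end{equation}
and the associated potential on $\R_{>0}$ is
\[
V_{t,\theta,\lambda}(x)=
\begin{cases}
\left(2+\dfrac t\theta\right)\log x+\dfrac{t^2}{\theta x},&\lambda=1,\\[3mm]
\left(1-\dfrac{t}{\theta(\lambda-1)}\right)\log x+\left(1+\dfrac{t\lambda}{\theta(\lambda-1)}\right)\log(x+t(\lambda-1)),&\lambda>1.
\end{cases}
\]
The following statement is \cite[Theorem 1.3]{SU25}.

\begin{thm}[{\bf Maximizer of free entropy}, see Theorem \ref{thm:max} and Corollary \ref{cor:beta}]\label{thm:main}
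Let $t,\theta>0$ and $1\le\lambda<1+t/\theta$. Then $\mu_{t,\theta,\lambda}$ is the unique maximizer of $\Sigma_{V_{t,\theta,\lambda}}$ on $\calP(\R_{>0})$. In particular, for $a,b>1$, the free beta prime distribution $f\beta'(a,b)$ is the unique maximizer of $\Sigma_{V_{a,b}}$ on $\calP(\R_{>0})$, where
\[
V_{a,b}(x)=(1-a)\log x+(a+b)\log(1+x).
\]
\end{thm}

The proof in \cite{SU25} starts from general theorems on the existence, uniqueness and regularity of the maximizer \cite{Joh98}. For $\lambda=1$ it applies a theorem of F\'eral \cite{Fer06}. For $\lambda>1$ it finds the endpoints of the support from two integral equations, and the density from a singular integral formula \cite[Chapter IV]{ST97}. A shorter standard route is to check the Euler-Lagrange equality on the support and the Euler-Lagrange inequality off the support, and then to quote the sufficiency of these conditions \cite[Section I.3]{ST97}. That route leaves the extremal property to a general theorem, which rests on the strict positivity of the logarithmic energy of nonzero signed measures of total mass zero.

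We need none of these results, and no inequality off the support. Put $\mu=\mu_{t,\theta,\lambda}$ and $V=V_{t,\theta,\lambda}$. Let $T$ be the monotone map carrying $\mu$ to a competitor $\nu$, and set $f(x)=x\log(T(x)/x)$. Concavity of the logarithm and convexity of $s\mapsto V(e^s)$ give
\[
\log\frac{T(x)-T(y)}{x-y}\le\frac{f(x)-f(y)}{x-y}
\qquad\text{and}\qquad
V(T(x))-V(x)\ge V'(x)f(x).
\]
The two right-hand sides have the same $\mu$-average, because $V'$ is twice the real part of the Cauchy transform of $\mu$ on its support. Hence $\Sigma_V(\nu)\le\Sigma_V(\mu)$, and equality forces $T(x)=x$. The complete proof only adds a cutoff near the diagonal $x=y$.

The closest earlier argument is the transport proof of the free Talagrand inequality by Popescu \cite{Pop07} and Ledoux and Popescu \cite[Theorem 2]{LP09}, an instance of McCann's displacement convexity \cite{McC97}. We take from them the idea of testing the Euler-Lagrange equation against a monotone displacement. They use the displacement $T(x)-x$ and a convex potential, and in \cite[Section 10]{LP09} they treat the Marchenko-Pastur distribution and its convex extensions on the half-line. The potential $V_{t,\theta,\lambda}$ grows only logarithmically and is not convex. Our modification is to use $x\log(T(x)/x)$ instead, so that it suffices for $xV'(x)$ to be strictly increasing. Monotonicity of $xV'(x)$ is itself classical, as a condition for the equilibrium measure to be supported on an interval \cite[Theorem IV.1.10]{ST97}. The Cauchy transform of $\mu$ and its relation to $V'$ are also known; see \cite{Ans11}, \cite[Sections 3 and 4]{Yos20} and \cite{SU25}. We derive them from \eqref{eq:def}.

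Section \ref{sec:pre} fixes conventions, Section \ref{sec:cauchy} computes the Cauchy transform, and Section \ref{sec:pot} proves Theorem \ref{thm:main}. Section \ref{sec:range}, which is not needed for that proof, settles the remaining values of $\lambda$.

\section{Preliminaries}\label{sec:pre}

\subsection{Transforms in free probability}

The Cauchy transform of a probability measure $\mu$ on $\R$ is $G_\mu(z)=\int(z-x)^{-1}\mu(\rmd x)$ for $z\in\C^+$. It satisfies $iyG_\mu(iy)\to1$ as $y\to\infty$. The R-transform is normalized so that
\begin{equation}\label{eq:RG}
R_\mu(G_\mu(z))=zG_\mu(z)-1
\end{equation}
for $z$ in a truncated cone around the positive imaginary axis; see \cite{BV93}. The Marchenko-Pastur distribution has $R_{\pi_{\theta,\lambda}}(w)=\theta\lambda w/(1-\theta w)$. Equivalently, $g=G_{\pi_{\theta,\lambda}}(z)$ satisfies
\begin{equation}\label{eq:MP}
zg(1-\theta g)=1+\theta(\lambda-1)g,\qquad z\in\C^+.
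\end{equation}

\subsection{Free entropy with a potential}

We consider potentials with the following property.
\begin{itemize}
\item[(V)] $V\in C^1(\R_{>0})$, the function $xV'(x)$ is strictly increasing, and its (possibly infinite) limits satisfy $\lim_{x\downarrow0}xV'(x)<0$ and $\lim_{x\to\infty}xV'(x)>2$.
\end{itemize}
For such $V$, put $W(x)=V(x)-2\log(1+x)$. Then $xW'(x)$ has a negative limit at $0$ and a positive limit at $\infty$, so $W(x)\ge\delta|\log x|-C$ for some $\delta,C>0$. Since $|x-y|\le(1+x)(1+y)$,
\begin{equation}\label{eq:K}
K(x,y):=\log|x-y|-\frac{V(x)+V(y)}2\le-\frac{W(x)+W(y)}2\le C.
\end{equation}
As usual, $\Sigma_V(\nu)$ is understood as $\iint K\,\rmd\nu\,\rmd\nu\in[-\infty,\infty)$. This is defined for every $\nu\in\calP(\R_{>0})$ and agrees with \eqref{eq:Sigma} whenever the latter makes sense. If it is finite, then $W\in L^1(\nu)$ by \eqref{eq:K}, and therefore
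\begin{equation}\label{eq:int}
\Sigma_V(\nu)>-\infty\quad\Longrightarrow\quad \log x,\ V\in L^1(\nu)\quad\text{and}\quad\log|x-y|\in L^1(\nu\otimes\nu).
\end{equation}

If $\mu,\nu\in\calP(\R_{>0})$ and $\mu$ has no atoms, the {\it monotone map} from $\mu$ to $\nu$ is
\[
T(x)=\inf\{u>0:\nu((0,u])\ge\mu((0,x])\}.
\]
It is positive, finite and nondecreasing on the interval $\{x:0<\mu((0,x])<1\}$, which has full $\mu$-measure, and it pushes $\mu$ forward to $\nu$.

\section{Generalized Meixner-type free gamma distributions}\label{sec:cauchy}

Fix $t,\theta>0$ and $\lambda\ge1$, and write $\mu=\mu_{t,\theta,\lambda}$ and $V=V_{t,\theta,\lambda}$. Set
\[
c=t(\lambda-1),\qquad P(z)=(t+2\theta)z+\theta c-t^2,\qquad \alpha^\pm=\big(\sqrt{t+\theta}\pm\sqrt{\theta\lambda}\big)^2.
\]
Note that $\lambda<1+t/\theta$ is equivalent to $P(0)<0$, and implies $\alpha^->0$. For $\lambda=1$ and $\lambda>1$ alike, differentiation gives
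\begin{equation}\label{eq:Vprime}
xV'(x)=\frac{P(x)}{\theta(x+c)}=2+\frac t\theta-\frac{t^2+(t+\theta)c}{\theta(x+c)}.
\end{equation}
Let $r(z)=\sqrt{z-\alpha^-}\sqrt{z-\alpha^+}$ on $\C^+\cup\R$, where both square roots have argument in $[0,\pi/2]$. The function $r$ is continuous, and $r(z)\sim z$ at infinity. It is negative on $(-\infty,\alpha^-)$, purely imaginary on $[\alpha^-,\alpha^+]$ and positive on $(\alpha^+,\infty)$.

\begin{lem}[Cauchy transform]\label{lem:G}
For $z\in\C^+$,
\begin{equation}\label{eq:G}
G_\mu(z)=\frac{P(z)-t\,r(z)}{2\theta z(z+c)}=\frac{2(t+\theta)}{P(z)+t\,r(z)}.
\end{equation}
\end{lem}

\begin{proof}
The definition \eqref{eq:def} says that $R_\mu(w)=tG_{\pi_{\theta,\lambda}}(1/w)$. By \eqref{eq:MP}, $R=R_\mu(w)$ satisfies
\begin{equation}\label{eq:R}
R(t-\theta R)=w(t^2+\theta cR).
\end{equation}
Substituting $w=G_\mu(z)$ and $R=zG_\mu(z)-1$ according to \eqref{eq:RG}, we obtain
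\[
\theta z(z+c)G_\mu(z)^2-P(z)G_\mu(z)+t+\theta=0,
\]
first on a truncated cone and then, by analyticity, on $\C^+$. The discriminant is
\begin{equation}\label{eq:disc}
P(z)^2-4\theta(t+\theta)z(z+c)=t^2\big\{z^2-2(t+\theta+\theta\lambda)z+(t+\theta-\theta\lambda)^2\big\}=t^2r(z)^2.
\end{equation}
It has no zeros in $\C^+$, and the condition $iyG_\mu(iy)\to1$ selects the root in \eqref{eq:G}. The two expressions in \eqref{eq:G} agree by \eqref{eq:disc}.
\end{proof}

The only information about $\mu$ that we shall use is the following.
\begin{itemize}
\item[(M)] $\mu$ has a bounded density with compact support in $\R_{>0}$, $G_\mu$ is bounded on $\C^+$, and
\[
\lim_{\varepsilon\downarrow0}2\operatorname{Re}G_\mu(x+i\varepsilon)=V'(x)\qquad\text{for $\mu$-almost every }x.
\]
\end{itemize}

\begin{prop}[Boundary values]\label{prop:M}
If $1\le\lambda<1+t/\theta$, then $V_{t,\theta,\lambda}$ and $\mu_{t,\theta,\lambda}$ satisfy (V) and (M).
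\end{prop}

\begin{proof}
Property (V) follows from \eqref{eq:Vprime} and $P(0)<0$. By \eqref{eq:disc}, $P+tr$ can vanish in $\C^+\cup\R$ only at $0$ or $-c$. At these points both $P$ and $r$ are negative, so $P+tr$ has no zeros. The second expression in \eqref{eq:G} thus extends $G_\mu$ to a continuous function on $\C^+\cup\R$ which vanishes at infinity, and hence is bounded. This extension is real on $\R\setminus[\alpha^-,\alpha^+]$. By Stieltjes inversion, $\mu$ has a bounded density supported in $[\alpha^-,\alpha^+]\subset\R_{>0}$. On this interval $r$ is purely imaginary, so the first expression in \eqref{eq:G} gives
\[
2\operatorname{Re}G_\mu(x)=\frac{P(x)}{\theta x(x+c)}=V'(x).\qedhere
\]
\end{proof}

\section{Potential correspondence}\label{sec:pot}

\subsection{Two convexity inequalities}

The first inequality is the log-sum inequality for two terms \cite[Theorem 2.7.1]{CT06}. The second is the tangent line inequality in the variable $\log x$.

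\begin{lem}\label{lem:convex}
Let $x,y,u,v>0$.
\begin{enumerate}
\item[(1)] If $(u-v)(x-y)>0$, then
\[
\log\frac{u-v}{x-y}\le\frac{x\log(u/x)-y\log(v/y)}{x-y}.
\]
\item[(2)] If $V\in C^1(\R_{>0})$ and $xV'(x)$ is strictly increasing, then
\[
\Delta_V(x,u):=V(u)-V(x)-xV'(x)\log\frac ux\ge0,
\]
with equality only for $u=x$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By symmetry we may assume $x>y$. Apply the concavity of the logarithm to the convex combination
\[
\frac ux=\frac yx\cdot\frac vy+\frac{x-y}{x}\cdot\frac{u-v}{x-y}.
\]
(2) The function $s\mapsto V(e^s)$ has the strictly increasing derivative $e^sV'(e^s)$. Hence it lies strictly above its tangent line at $s=\log x$, except at that point.
\end{proof}

\subsection{Maximizer of free entropy}

By Proposition \ref{prop:M}, the next theorem contains the first assertion of Theorem \ref{thm:main}.

\begin{thm}[Maximizer of free entropy]\label{thm:max}
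Let $V$ and $\mu\in\calP(\R_{>0})$ satisfy (V) and (M). Let $\nu\in\calP(\R_{>0})$ satisfy $\Sigma_V(\nu)>-\infty$, and let $T$ be the monotone map from $\mu$ to $\nu$. Then
\begin{equation}\label{eq:deficit}
\Sigma_V(\mu)-\Sigma_V(\nu)\ge\int\Delta_V(x,T(x))\,\mu(\rmd x).
\end{equation}
Consequently, $\mu$ is the unique maximizer of $\Sigma_V$ on $\calP(\R_{>0})$.
\end{thm}

\begin{proof}
Since $\mu$ has a bounded density with compact support in $\R_{>0}$, the number $\Sigma_V(\mu)$ is finite. Put
\[
f(x)=x\log\frac{T(x)}x,\qquad L(x,y)=\log\frac{T(x)-T(y)}{x-y}.
\]
By \eqref{eq:int}, applied to $\mu$ and $\nu$, we have $f\in L^1(\mu)$ and $L\in L^1(\mu\otimes\mu)$, and
\begin{equation}\label{eq:diff}
\Sigma_V(\mu)-\Sigma_V(\nu)=\int\big(V(T(x))-V(x)\big)\,\mu(\rmd x)-\iint L\,\rmd\mu\,\rmd\mu.
\end{equation}
Lemma \ref{lem:convex} (1) gives $L(x,y)\le(f(x)-f(y))/(x-y)$ almost everywhere. We multiply this by $(x-y)^2/((x-y)^2+\varepsilon^2)$, where $\varepsilon>0$, and integrate:
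\begin{align}
\iint\frac{(x-y)^2\,L(x,y)}{(x-y)^2+\varepsilon^2}\,\mu(\rmd x)\mu(\rmd y)
&\le\iint\big(f(x)-f(y)\big)\frac{x-y}{(x-y)^2+\varepsilon^2}\,\mu(\rmd x)\mu(\rmd y)\notag\\
&=\int f(x)\cdot2\operatorname{Re}G_\mu(x+i\varepsilon)\,\mu(\rmd x).\label{eq:eps}
\end{align}
The equality is Fubini's theorem, since the kernel $(x-y)/((x-y)^2+\varepsilon^2)$ is bounded and antisymmetric. Now let $\varepsilon\downarrow0$. The integrand on the left is dominated by $|L|$, and the last integrand by $2|f|\sup_{\C^+}|G_\mu|$. By (M) and dominated convergence,
\[
\iint L\,\rmd\mu\,\rmd\mu\le\int f(x)V'(x)\,\mu(\rmd x).
\]
Inserting this into \eqref{eq:diff} gives \eqref{eq:deficit}. By Lemma \ref{lem:convex} (2), the right-hand side of \eqref{eq:deficit} is strictly positive unless $T(x)=x$ for $\mu$-almost every $x$, in which case $\nu=\mu$.
\end{proof}

\subsection{Free beta prime distributions}

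For $a,b>1$, Yoshida \cite{Yos20} defines $f\beta'(a,b)$ as the free multiplicative convolution of $\pi_{1,a}$ with the image of $\pi_{1,b}$ under $x\mapsto1/x$. It is compactly supported. The two factors have S-transforms $1/(a+z)$ and $b-1-z$ \cite[Section 3.1]{Yos20}, so $f\beta'(a,b)$ has S-transform $(b-1-z)/(a+z)$. We also recall that, for a compactly supported probability measure with nonzero mean, $zS(z)$ is the compositional inverse of the R-transform near $0$ \cite[Lecture 18]{NS06}.

\begin{cor}\label{cor:beta}
For $a,b>1$, the measure $f\beta'(a,b)$ is the unique maximizer of $\Sigma_{V_{a,b}}$ on $\calP(\R_{>0})$.
\end{cor}

\begin{proof}
As in \cite{SU25}, choose
\[
t=\frac a{b-1},\qquad\theta=\frac a{(b-1)^2},\qquad\lambda=1+\frac{b-1}a.
\]
Then $c=1$, $t/\theta=b-1$ and $t^2/\theta=a$. It follows that $1<\lambda<1+t/\theta$ and $V_{t,\theta,\lambda}=V_{a,b}$. By \eqref{eq:R}, the inverse of $R_{\mu_{t,\theta,\lambda}}$ near $0$ is
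\[
\frac{z(t-\theta z)}{t^2+\theta cz}=z\cdot\frac{b-1-z}{a+z}.
\]
Thus $\mu_{t,\theta,\lambda}$ and $f\beta'(a,b)$ have the same R-transform, and so they coincide. Proposition \ref{prop:M} and Theorem \ref{thm:max} apply.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{The remaining values of $\lambda$}\label{sec:range}

We finish with the parameters not covered by \cite[Theorem 1.3]{SU25}.

\begin{prop}[Range of $\lambda$]
Let $t,\theta>0$, $\mu=\mu_{t,\theta,\lambda}$ and $V=V_{t,\theta,\lambda}$.
\begin{enumerate}
\item[(1)] If $\lambda=1+t/\theta$, then $\mu$ is the unique maximizer of $\Sigma_V$ on $\calP(\R_{>0})$.
\item[(2)] If $\lambda>1+t/\theta$, then $\Sigma_V$ is unbounded above on the probability measures with bounded density and compact support in $\R_{>0}$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Here $c>0$, $P(0)=\alpha^-=0$ and $V(x)=(2+t/\theta)\log(x+c)$. The function $P+tr$ is still negative at $-c$. By \eqref{eq:G}, $zG_\mu(z)$ therefore extends to a bounded continuous function on $\C^+\cup\R$ which vanishes at $0$. Stieltjes inversion shows that $\mu$ has no atom at $0$ and has a density of order $O(x^{-1/2})$ carried by $(0,\alpha^+]$. As before, $2\operatorname{Re}G_\mu=V'$ on this interval. In particular, $\log x\in L^1(\mu)$ and $\log|x-y|\in L^1(\mu\otimes\mu)$.

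We now have $W(x)\ge(t/\theta)\log(1+x)-C$ for some $C$, so \eqref{eq:K} still defines $\Sigma_V$. If $\Sigma_V(\nu)>-\infty$, then $\log(1+x),V\in L^1(\nu)$ and $\log|x-y|\in L^1(\nu\otimes\nu)$. Let $T$ be the monotone map from $\mu$ to such a $\nu$, and let $\nu_\eta$ be the translate of $\nu$ by $\eta>0$. The monotone map from $\mu$ to $\nu_\eta$ is $T+\eta$, and $h(x)=\log((T(x)+\eta)/x)$ belongs to $L^1(\mu)$. The proof of \eqref{eq:deficit} applies to $\nu_\eta$ with $f(x)=xh(x)$, the last integrand in \eqref{eq:eps} being dominated by $2|h(x)|\sup_{\C^+}|zG_\mu(z)|$. Hence
\[
\Sigma_V(\mu)-\Sigma_V(\nu_\eta)\ge\int\Delta_V(x,T(x)+\eta)\,\mu(\rmd x).
\]
Since $V$ is Lipschitz and the double integral in \eqref{eq:Sigma} is translation invariant, $\Sigma_V(\nu_\eta)\to\Sigma_V(\nu)$ as $\eta\downarrow0$. Fatou's lemma gives \eqref{eq:deficit} for $\nu$. By \eqref{eq:Vprime}, Lemma \ref{lem:convex} (2) applies and yields the assertion.

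(2) Put $p=1-t/(\theta(\lambda-1))\in(0,1)$, so that $V(x)=p\log x+O(1)$ near $0$. Fix $m\in(0,p)$. For $0<\eta<1/4$, let $\nu_\eta$ have mass $m$ spread uniformly on $[\eta,2\eta]$ and mass $1-m$ spread uniformly on $[1,2]$. Then
\[
\Sigma_V(\nu_\eta)=m^2\log\eta-mp\log\eta+O(1)\longrightarrow+\infty\qquad\text{as }\eta\downarrow0.\qedhere
\]
\end{proof}

\end{document}
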